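# Online Large Margin Learning in Polylogarithmic Parallel Time with a Quasi-Polynomial Mistake Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The perceptron makes few mistakes on every sequence of examples that is separable with a large margin, but each of its updates has to wait for the previous one. We show that a bounded number of mistakes, up to a logarithmic factor, does not require a long chain of updates.

We give a deterministic parallel algorithm that receives $m$ labeled examples in the $n$-dimensional unit ball, in adversarial order, and predicts each label from the current point and the earlier examples. For a margin parameter $\gamma$, it uses polynomially many processors and runs in time polylogarithmic in the input length and in $1/\gamma$. In every interval of the sequence that is separable with margin $\gamma$, it makes at most $Q\log(2m)$ mistakes. Here $Q=2^{O(\log^2(1/\gamma)\log\log(1/\gamma))}$ is quasi-polynomial, whatever the dimension. The hypotheses are not halfspaces.

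For $n\le 2^{\sqrt{\log(1/\gamma)/\log\log(1/\gamma)}}$ the factor $Q$ improves to $\mathrm{poly}(1/\gamma)$. In that range, and also when $\log(1/\gamma)\le\sqrt{\log n/\log\log n}$, we obtain a positive answer to the question of Long and Servedio on parallel PAC learning. We do not settle their question in the remaining range.

**Keywords:** online learning, mistake bounds, parallel learning algorithms, halfspace learning

## 1. Introduction

In online classification a learner meets examples $(x_1,y_1),\dots,(x_m,y_m)$ one at a time and must predict each label before seeing it. We take each $x_i$ in the unit ball $\mathbf B_n$ of $\mathbf R^n$ and each $y_i$ in $\{-1,1\}$. A set of examples is *$\gamma$-separable* if some $w\in\mathbf B_n$ has $y_i(w\cdot x_i)\ge\gamma$ for all of its members. On a $\gamma$-separable sequence the perceptron errs at most $1/\gamma^2$ times (Novikoff, 1962). This guarantee involves no probability, and the perceptron's PAC guarantee is derived from it.

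Long and Servedio (2013) asked whether the perceptron's performance can be achieved in parallel. Their formal question is whether $\gamma$-margin halfspaces can be PAC learned with $\mathrm{poly}(n,1/\gamma)$ processors in time $\mathrm{poly}(\log n,\log(1/\gamma))$. Any hypothesis that can be evaluated efficiently in parallel is allowed.

**A motivating question: mistake bounds in parallel?** We ask the corresponding question about the perceptron's original, worst-case guarantee. Consider an algorithm that is given the whole sequence and outputs predictions $\hat y_1,\dots,\hat y_m$. We call it *causal* if, for fixed $m$, $n$ and $\gamma$, each $\hat y_i$ is a function of $x_1,y_1,\dots,x_{i-1},y_{i-1},x_i$. A causal algorithm is thus an online learner whose rounds may all be computed at once.

> **Online Question:** Is there a causal algorithm that uses polynomially many processors, runs in time polylogarithmic in the input length and in $1/\gamma$, and makes few mistakes on every $\gamma$-separable sequence?

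There is reason to expect a negative answer. Mistake bounds are normally proved by showing that each mistake triggers an update that makes progress, and the update then determines where the next mistake occurs. A polylogarithmic-time algorithm cannot follow $1/\gamma^2$ such steps in turn. Nor is it enough to run a parallel PAC learner on every prefix, since accuracy on random examples says nothing about a point chosen by an adversary.

We show that the answer is nevertheless yes, if "few" is allowed to mean quasi-polynomially many in $1/\gamma$, times $\log m$.

We work in the CRCW PRAM model, as do Vitter and Lin (1992) and Long and Servedio (2013). Coordinates are rationals of at most $b$ bits, and we account for the bit complexity of arithmetic. Logarithms are to base 2 unless written $\ln$.

### 1.1 Relevant Prior Results

Table 1 compares parallel algorithms for large-margin learning.

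| Algorithm | Parallel time | Guarantee |
|---|---|---|
| perceptron, searching in parallel for the next mistake | $\tilde O(\gamma^{-2})$ | online, $\gamma^{-2}$ mistakes |
| Long and Servedio (2013) | $\tilde O(\gamma^{-1})$ | PAC |
| Karmarkar et al. (2026) | $\tilde O(\gamma^{-2/3})$ | separates a given sample (randomized) |
| this paper | $\tilde O(1)$ | online, $2^{\mathrm{polylog}(1/\gamma)}\log(2m)$ mistakes |

Table 1: Each algorithm uses polynomially many processors. The notation $\tilde O$ hides factors polylogarithmic in the input length and in $1/\gamma$.

Several routes to polylogarithmic time are known to be closed. Long and Servedio (2013) proved that, in their oracle model, parallel calls to a weak learner do not reduce the number of boosting stages. Karbasi and Larsen (2024) and Lyu et al. (2024) gave lower bounds for more general boosters. Dagan and Feldman (2020) showed that non-adaptive statistical query algorithms need resources exponential in a power of $1/\gamma$. These results do not apply to our algorithm, which is adaptive and boosts only a predictor of constant advantage.

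Hsu et al. (2011) study parallel online learning through delayed updates and the partitioning of features. Closer to our setting, online *least-squares* rules are linear recurrences, so all of their rounds can be computed in parallel. Yang et al. (2024) use this for the Widrow–Hoff rule in sequence models. The perceptron's update is not linear, and a least-squares fit can classify separable data badly. Our result shows that polylogarithmically many linear recurrences, with thresholds and reweighting between them, are enough for classification.

### 1.2 Our Results

#### 1.2.1 ONLINE LEARNING

Our main result, Theorem 1, gives a deterministic causal algorithm with the time and processor bounds of the Online Question. It makes at most $Q\log(2m)$ mistakes in every $\gamma$-separable interval, regardless of what precedes the interval. The factor $Q$ is quasi-polynomial in $\min\{n,1/\gamma\}+\log(1/\gamma)$.

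Because the bound holds for every interval, the algorithm tolerates mislabeled examples and changes of target, at a cost of $O(Q\log(2m))$ mistakes for each (Corollary 9). It accesses the points only through inner products, so it can also be used with a kernel.

#### 1.2.2 PAC LEARNING

Long and Servedio observed that their question has a positive answer when $n$ or $\gamma$ is constant. Corollary 10 extends these two cases to

$$\log n\le\sqrt{\frac{\log(1/\gamma)}{\log\log(1/\gamma)}}\qquad\text{and}\qquad \log(1/\gamma)\le\sqrt{\frac{\log n}{\log\log n}}.$$

Between these ranges the time is still polylogarithmic, but our bounds on the numbers of examples and processors are quasi-polynomial.

#### 1.2.3 TECHNIQUES

Write $z_i=y_ix_i$. Predicting $y_i$ means telling $z_i$ from its reflection $-z_i$. Since $w\cdot z_i$ is always positive, there is a low-degree polynomial in $w\cdot x$ that is much larger, in mean square, on the examples than on their reflections. The algorithm does not know this polynomial, so it treats all such polynomials at once.

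It does so with a procedure that we call the *sieve*. Each example carries a code vector from which the values of all such polynomials can be approximately read off. An online regression tries to predict this code, and is trained to predict zero on reflections. A long predicted vector is therefore evidence about the label. A short predicted vector becomes the new code. The bound on the length of the codes halves at every layer, so the polynomials must soon be small on the examples that remain.

The sieve is the new ingredient. The other tools are adapted from earlier work:

- Lemma 3 is an energy inequality of the kind proved for the Widrow–Hoff rule by Hassibi et al. (1996); see also Cesa-Bianchi et al. (1996).
- The determinant arguments are standard in online regression (Azoury and Warmuth, 2001) and online row sampling (Cohen et al., 2016).
- Removing points of high leverage when learning halfspaces goes back to Blum et al. (1998).
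- Our booster is a simple online booster in the style of Chen et al. (2012) and Beygelzimer et al. (2015). Like that of Freund (1995), it gives up on some examples.

One-sided polynomial approximations were used for learning by Kanade and Thaler (2014). Goel et al. (2024) filter one sample until its polynomial second moments are dominated by those of another. The sieve has a similar aim, but it is causal and has polylogarithmic depth.

## 2. An Algorithm Based on Least-Squares Filters

Let $0<\gamma\le1/4$, and put

$$\ell=\lceil\log(1/\gamma)\rceil,\qquad d=\max\{\ell,\min\{n,2^\ell\}\}.$$

**Theorem 1** *There is a deterministic causal algorithm with the following guarantee. It is given $\ell$ and any sequence of $m$ labeled examples in $\mathbf B_n$ with $b$-bit rational coordinates. It uses $\mathrm{poly}(m,n,b,\ell)$ processors and runs in parallel time*

$$O\big(\ell^2(\log d\,\log\ell)^3\log^3(mnb\ell)\big).$$

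*In every $\gamma$-separable interval of the sequence it makes at most $Q\log(2m)$ mistakes, where*

$$Q=2^{O(\log^2d\,\log\ell)}.$$

Decreasing $\gamma$ preserves separability, so from now on we assume $\gamma=2^{-\ell}$. Note that $2\le\ell\le d\le2^\ell$. We use the following parameters:

$$J=256\lceil\log d\rceil,\qquad h=256\lceil\log\ell\rceil,\qquad k=Jh+1,\qquad L=2k\ell,\qquad R=4k^2\ell,$$

$$\Lambda=800RL,\qquad K=200Rd^2,\qquad W=4L^2\Lambda^2d^{4k},\qquad \beta=\frac1{4L},\qquad\lambda=(k+1)^24^{-L}W.$$

Here $k$ is the degree of our polynomials, $L$ is the number of layers in a sieve, and $R$ is the number of sieves. We have $k=O(\log d\log\ell)$ and $W=d^{O(k)}$. Appendix A checks that

$$4^J\ge102K\qquad\text{and}\qquad(5/4)^{2h}\ge56L\Lambda.\tag{1}$$

A *block* is a sequence of examples $(x_1,y_1),\dots,(x_s,y_s)$ with weights $a_i\in[0,1]$ that sum to at most $W$. We write $z_i=y_ix_i$ and $a(S)=\sum_{i\in S}a_i$. Most of the work goes into the following weak predictor.

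**Lemma 2** *The procedure $A_{\rm weak}$ of Section 2.3 assigns to each block functions $f_1,\dots,f_s:\mathbf B_n\to\{-1,1\}$, where $f_i$ depends only on the pairs $(z_j,a_j)$ with $j<i$. If the block is $\gamma$-separable, then*

$$a(\{i:f_i(x_i)\ne y_i\})\le W/25.$$

Sections 2.1 to 2.3 prove Lemma 2. Section 2.4 derives the mistake bound, and Section 2.5 treats the running time.

### 2.1 The Basic Filter

For a positive definite matrix $A$, write $\|\theta\|_A^2=\theta^TA\theta$. The filter takes matrices $U_1,\dots,U_s\in\mathbf R^{D\times2}$ and targets $c_1,\dots,c_s\in\mathbf R^2$.

**Algorithm $A_{\rm filter}$:**

- Set $A_0=\lambda I$ and $\theta_0=0$.
- For $i=1,\dots,s$:
  - let $\theta_i$ minimize $q_i(\theta)=\|\theta-\theta_{i-1}\|_{A_{i-1}}^2+\|U_i^T\theta-c_i\|^2$;
  - set $A_i=A_{i-1}+\beta U_iU_i^T$.

Equivalently,

$$(A_{i-1}+U_iU_i^T)\theta_i=A_{i-1}\theta_{i-1}+U_ic_i,\tag{2}$$

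so $\theta_i$ is a linear function of $c_1,\dots,c_i$.

Let $\tau_i=\mathrm{tr}(U_i^TA_{i-1}^{-1}U_i)$, and call step $i$ *novel* if $\tau_i>\beta$. Whether a step is novel does not depend on the targets. Put $\kappa=(1+\beta)/(1-\beta)$. Since $\ln\kappa\le2\beta/(1-\beta)\le2/(3L)$, we have $\kappa^L\le2$.

The next lemma says that the filter hardly amplifies errors. This is what will let us compose $L$ filters.

**Lemma 3** *For every comparison vector $u\in\mathbf R^D$,*

$$\sum_{i\text{ not novel}}\|U_i^T(\theta_{i-1}-u)\|^2\le\kappa\Big(\lambda\|u\|^2+\sum_{i=1}^s\|U_i^Tu-c_i\|^2\Big).$$

**Proof:** Let $\delta_i=\|\theta_i-\theta_{i-1}\|^2_{A_{i-1}}$ and $e_i=\|U_i^T(\theta_i-u)\|^2$. The quadratic part of $q_i$ has matrix $A_{i-1}+U_iU_i^T=A_i+(1-\beta)U_iU_i^T$. Expanding $q_i$ about its minimizer gives

$$\|u-\theta_{i-1}\|_{A_{i-1}}^2+\|U_i^Tu-c_i\|^2=q_i(\theta_i)+\|u-\theta_i\|_{A_i}^2+(1-\beta)e_i.$$

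Using $q_i(\theta_i)\ge\delta_i$ and summing over $i$, we get

$$\sum_i\big(\delta_i+(1-\beta)e_i\big)\le\lambda\|u\|^2+\sum_i\|U_i^Tu-c_i\|^2.$$

If step $i$ is not novel, then $\|U_i^T(\theta_i-\theta_{i-1})\|^2\le\tau_i\delta_i\le\beta\delta_i$. Hence

$$\|U_i^T(\theta_{i-1}-u)\|^2\le(1+\beta)e_i+(1+1/\beta)\beta\delta_i=(1+\beta)(e_i+\delta_i)\le\kappa\big(\delta_i+(1-\beta)e_i\big).$$

Summing over these steps proves the lemma. ■

We will twice use the following fact, which is immediate from the eigenvalues. If $M$ is a positive semidefinite $D\times D$ matrix of trace at most $X$, then

$$\ln\det(I+M)\le\min\{X,\;D\ln(1+X)\}.\tag{3}$$

**Lemma 4** *If $\sum_i\mathrm{tr}(U_iU_i^T)\le\lambda X$, then at most $32L^2\min\{X,D\ln(1+X)\}$ steps are novel.*

**Proof:** We have $\det A_i/\det A_{i-1}=\det(I+\beta U_i^TA_{i-1}^{-1}U_i)\ge1+\beta\tau_i$. Thus $\ln\det A_i$ never decreases, and a novel step increases it by at least $\ln(1+\beta^2)\ge\beta^2/2=1/(32L^2)$. The total increase is bounded by (3) with $M=(\beta/\lambda)\sum_iU_iU_i^T$. ■

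### 2.2 The Sieve

Fix a block. Nothing in this subsection assumes that it is separable. Let

$$\phi(x)=(1,x,x^{\otimes2},\dots,x^{\otimes k})\in\mathbf R^D,\qquad D=1+n+\dots+n^k\le(n+1)^k.$$

For $x\in\mathbf B_n$ we have $\|\phi(x)\|^2\le k+1$.

A *layer* receives a set $S$ of active examples, a radius $r$, and a *code* $g_i\in\mathbf R^D$ with $\|g_i\|\le r$ for each $i\in S$. For $i\in S$ and $u\in\mathbf R^D$ let

$$U_i=\sqrt{a_i}\,\big[\,\phi(z_i),\ \sqrt\Lambda\,\phi(-z_i)\,\big],\qquad c_i(u)=\sqrt{a_i}\,(u\cdot g_i,\ 0)^T.$$

For $i\notin S$ let both be zero. Write $\theta_i(u)$ for the states of $A_{\rm filter}$ on these inputs. They are linear in $u$, so for every $i$ and $x$ there is a unique $G_i(x)\in\mathbf R^D$ such that

$$u\cdot G_i(x)=\theta_{i-1}(u)\cdot\phi(x)\quad\text{for all }u.$$

This is the code that the filter predicts for $x$ after seeing the examples before $i$. For $i\in S$,

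$$U_i^T\theta_{i-1}(u)=\sqrt{a_i}\,\big(u\cdot G_i(z_i),\ \sqrt\Lambda\,u\cdot G_i(-z_i)\big)^T.\tag{4}$$

The layer *fires on $x$ at time $i$* if $\|G_i(x)\|>r/2$. It treats each $i\in S$ as follows.

- If step $i$ is novel, or the layer fires on $-z_i$ at time $i$, then $i$ is *discarded*.
- Otherwise, if the layer fires on $z_i$ at time $i$, then $i$ is *settled*.
- Otherwise $i$ stays active, with the new code $g_i'=G_i(z_i)$. This code has length at most $r/2$.

**Algorithm $A_{\rm sieve}$:** Given an active set $S$, start with $g_i=\phi(z_i)$ and $r=k+1$. Apply $L$ layers in succession, halving $r$ after each.

We first show that little is discarded.

**Lemma 5** *The examples discarded by one layer have total weight at most $16W/\Lambda$.*

**Proof:** For each standard basis vector $u$, apply Lemma 3 to the targets $c_i(u)$ with comparison vector $0$. Add the $D$ inequalities and keep only the second coordinate of (4). This gives

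$$\Lambda\sum_{i\in S\text{ not novel}}a_i\|G_i(-z_i)\|^2\le\kappa\sum_{i\in S}a_i\|g_i\|^2\le2r^2W.$$

So the examples that are not novel and have $\|G_i(-z_i)\|>r/2$ weigh at most $8W/\Lambda$.

For the novel steps, note that $\sum_i\mathrm{tr}(U_iU_i^T)\le(1+\Lambda)(k+1)W\le\lambda X$, where $X=\Lambda4^L=\Lambda\gamma^{-4k}$. If $1/\gamma\le n$, then $d\ge1/\gamma$, and so $X\le\Lambda d^{4k}$. Otherwise $d\ge n$, so $D\le d^{2k}$, and also $\ln(1+X)\le\ln(2\Lambda)+2L\le\Lambda$. In both cases Lemma 4 bounds the number of novel steps by $32L^2\Lambda d^{4k}=8W/\Lambda$. Each has weight at most 1. ■

Next comes the main property of the sieve. Every polynomial with moderate coefficients that is small on the reflections is also small on the examples that stay active.

**Lemma 6** *Suppose that $A_{\rm sieve}$ starts with active set $S$ and ends with active set $S^*$. Then for every $u\in\mathbf R^D$,*

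$$\sum_{i\in S^*}a_i(u\cdot\phi(z_i))^2\le4L\Lambda\sum_{i\in S}a_i(u\cdot\phi(-z_i))^2+6L\lambda\|u\|^2.$$

**Proof:** Put $Y=\lambda\|u\|^2+\Lambda\sum_{i\in S}a_i(u\cdot\phi(-z_i))^2$. Let $\mathcal E_j$ be the sum of $a_i(u\cdot g_i-u\cdot\phi(z_i))^2$ over the examples that are active after $j$ layers, with their codes at that point. Then $\mathcal E_0=0$.

In layer $j$, apply Lemma 3 to the targets $c_i(u)$, this time with comparison vector $u$. For each example entering the layer,

$$U_i^Tu-c_i(u)=\sqrt{a_i}\,\big(u\cdot\phi(z_i)-u\cdot g_i,\ \sqrt\Lambda\,u\cdot\phi(-z_i)\big)^T.$$

So the right side of Lemma 3 is at most $\kappa(\mathcal E_{j-1}+Y)$.

An example that stays active is not novel. By (4), the first coordinate of $U_i^T(\theta_{i-1}(u)-u)$ is then $\sqrt{a_i}\,(u\cdot g_i'-u\cdot\phi(z_i))$. So the left side of Lemma 3 is at least $\mathcal E_j$.

Thus $\mathcal E_j\le\kappa(\mathcal E_{j-1}+Y)$, which gives $\mathcal E_L\le L\kappa^LY\le2LY$. The final codes have length at most $(k+1)2^{-L}$, so $\sum_{i\in S^*}a_i(u\cdot g_i)^2\le\lambda\|u\|^2$ by the choice of $\lambda$. Therefore

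$$\sum_{i\in S^*}a_i(u\cdot\phi(z_i))^2\le2\mathcal E_L+2\lambda\|u\|^2\le4LY+2\lambda\|u\|^2,$$

and the lemma follows. ■

### 2.3 The Weak Predictor

One more step is needed to obtain the better bound in low dimension. To *trim* an active set $S$, form the matrices

$$B_i=\gamma^2WI+\sum_{j\in S,\ j\le i}a_jz_jz_j^T$$

and discard every $i\in S$ with $z_i^TB_i^{-1}z_i>K/W$. The sum includes the examples that this step discards, so all of the tests can be made simultaneously.

**Lemma 7** *Trimming discards weight at most $2d^2W/K$. For every $w\in\mathbf B_n$, each example $i$ that stays active satisfies*

$$(w\cdot z_i)^2\le\frac KW\Big(\gamma^2W+\sum_{j\in S}a_j(w\cdot z_j)^2\Big).$$

**Proof:** For $i\in S$ we have $\det B_{i-1}/\det B_i=1-a_iz_i^TB_i^{-1}z_i$. Using $t\le-\ln(1-t)$ and then (3),

$$\sum_{i\in S}a_iz_i^TB_i^{-1}z_i\le\ln\frac{\det B_s}{\det B_0}\le\min\{\gamma^{-2},\,n\ln(1+\gamma^{-2})\}\le\min\{\gamma^{-2},2n\ell\}\le2d^2.$$

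The first claim follows by Markov's inequality. The second follows from the Cauchy–Schwarz inequality $(w\cdot z_i)^2\le(z_i^TB_i^{-1}z_i)(w^TB_iw)$. ■

**Algorithm $A_{\rm weak}$:**

- Make every example of the block active.
- Perform $R$ rounds. In each round, trim the active set and then apply $A_{\rm sieve}$ to what remains.
- To evaluate $f_i(x)$, find the first of the $RL$ layers that fires on $x$ or on $-x$ at time $i$. Output $-1$ if there is such a layer and it fires on $-x$ but not on $x$. Otherwise output $1$.

Now suppose that $w$ separates the block with margin $\gamma$. Let $v_i=w\cdot z_i\in[\gamma,1]$, and define the moments

$$\mu_p(S)=\sum_{i\in S}a_iv_i^{2p}.$$

These quantities appear only in the analysis. None of them can increase as the active set shrinks. We show that every round halves one of them.

**Lemma 8** *Suppose that a round starts with active set $S$ and ends with active set $S^*$, where $a(S^*)\ge W/100$. Then $\mu_p(S^*)\le\mu_p(S)/2$ for some $p\in\{1,\dots,k\}$.*

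**Proof:** Let $S'$ be the active set after trimming, and abbreviate $\mu_p=\mu_p(S')$. Since $S'\supseteq S^*$,

$$\mu_p\ge\gamma^{2p}W/100\quad\text{for all }p\ge0.\tag{5}$$

If $\mu_1\le\mu_1(S)/2$ we are done, so assume that $\mu_1(S)<2\mu_1$.

*Choosing a scale.* Let $\rho_p=\mu_{p+1}/\mu_p$. By Cauchy–Schwarz these ratios are nondecreasing in $p$. They lie between $\gamma^2$ and $\max_{i\in S'}v_i^2$. By Lemma 7, (5) and $\mu_0\le W$,

$$\max_{i\in S'}v_i^2\le\frac KW(100\mu_1+2\mu_1)\le102K\rho_0.$$

With (1) this gives $\rho_{Jh}\le4^J\rho_0$. Hence $\rho_{(j+1)h}\le4\rho_{jh}$ for some $0\le j<J$. Put $p=jh+1$ and $\sigma=\sqrt{\rho_{p-1}}\ge\gamma$. Then $p+h\le k$, and

$$\mu_p=\sigma^2\mu_{p-1},\qquad\mu_{p+h}=\rho_p\cdots\rho_{p+h-1}\,\mu_p\le(2\sigma)^{2h}\mu_p.\tag{6}$$

*A polynomial that is small on the reflections.* Let

$$P(t)=t^p\Big(1+\frac t{2\sigma}\Big)^h=\sum_{j=0}^k\alpha_jt^j,\qquad u=(\alpha_0,\alpha_1w,\dots,\alpha_kw^{\otimes k}).$$

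Then $u\cdot\phi(x)=P(w\cdot x)$. For $t\ge0$ we have $|1-t|\le\max\{1,t\}$, so (6) gives

$$\sum_{i\in S'}a_iP(-v_i)^2\le\mu_p+(2\sigma)^{-2h}\mu_{p+h}\le2\mu_p.$$

Also $\|u\|\le\sum_j\alpha_j=(1+1/(2\sigma))^h\le\gamma^{-h}$. Since $4^{-L}=\gamma^{4k}$ and $p+h\le k$,

$$\lambda\|u\|^2\le(k+1)^2\gamma^{2k}\cdot\gamma^{2p}W\le\gamma^{2p}W/100\le\mu_p.$$

Here we used $\gamma\le1/4$, $k\ge3$ and (5). Lemma 6, applied to the sieve that starts from $S'$, now gives

$$\sum_{i\in S^*}a_iP(v_i)^2\le8L\Lambda\mu_p+6L\mu_p\le14L\Lambda\mu_p.\tag{7}$$

*The moment drops.* We split $\mu_p(S^*)$ into two parts. By (6), the examples with $v_i<\sigma/2$ contribute at most $(\sigma^2/4)\mu_{p-1}=\mu_p/4$. An example with $v_i\ge\sigma/2$ has $v_i^{2p}\le(4/5)^{2h}P(v_i)^2$. By (7) and (1), these examples also contribute at most $\mu_p/4$. Thus $\mu_p(S^*)\le\mu_p/2\le\mu_p(S)/2$. ■

**Proof of Lemma 2:** By induction over the trimming steps and layers, the status and the code of example $i$ depend only on the pairs $(z_j,a_j)$ with $j\le i$. Each map $G_i$ is built from the examples before $i$, so it depends only on the pairs with $j<i$. The same is then true of $f_i$.

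Suppose that example $i$ is settled by some layer. It stayed active in all earlier layers, so none of them fired on $z_i$ or $-z_i$ at time $i$. The settling layer fires on $z_i$ and not on $-z_i$. Hence $f_i(x_i)=y_i$. It remains to bound the weight of the examples that are never settled.

By Lemmas 5 and 7, the discarded examples weigh at most

$$RL\cdot\frac{16W}\Lambda+R\cdot\frac{2d^2W}K=\frac W{50}+\frac W{100}.$$

Suppose that the active set still weighs at least $W/100$ after the last round. Then Lemma 8 applies to every round, so each round at least halves the product $\prod_{p=1}^k\mu_p(S)$. This product starts at most $W^k$ and ends at least $(\gamma^{2k}W/100)^k$. It follows that $R\le k(2k\ell+7)<4k^2\ell$, a contradiction.

So the unsettled examples weigh at most $W/50+W/100+W/100=W/25$. ■

### 2.4 From Weak Prediction to a Mistake Bound

We return to the full sequence of $m$ examples. Let $M=\lceil\log m\rceil$ and $T=2M+1$.

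**Algorithm $A_{\rm online}$:**

- Give every example the weight $a_i=2^{-M}$.
- For stages $t=1,\dots,T$:
  - Put example $i$ in block number $\big\lfloor\sum_{j<i}a_j/(W-1)\big\rfloor$.
  - Run $A_{\rm weak}$ on all blocks in parallel. Let $f_{t,i}$ be the function that it assigns to example $i$.
  - Multiply $a_i$ by $1/2$ if $f_{t,i}(x_i)=y_i$, and by $4$ otherwise.
  - If now $a_i>1$, *retire* example $i$ by setting $a_i=0$.
- Output as $\hat y_i$ the majority of $f_{1,i}(x_i),\dots,f_{T,i}(x_i)$.

All weights are at most 1 at the start of a stage. Hence each block is an interval of weight at most $W$, as $A_{\rm weak}$ requires.

*Causality.* By induction on $t$, the weight of example $i$ depends only on examples $1,\dots,i$. The block number of $i$, the start of that block and the function $f_{t,i}$ depend only on examples $1,\dots,i-1$. So $\hat y_i=H_i(x_i)$ for a function $H_i$ determined by those examples.

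*The mistake bound.* Fix a $\gamma$-separable interval $\mathcal I$, and let $a(\mathcal I)$ be its weight at the start of some stage. The interval meets at most $a(\mathcal I)/(W-1)+2$ blocks. All but at most two of them lie inside $\mathcal I$ and are therefore $\gamma$-separable. By Lemma 2, the examples of $\mathcal I$ that are misclassified in this stage weigh at most

$$2W+\Big(\frac{a(\mathcal I)}{W-1}+2\Big)\frac W{25}\le\frac{a(\mathcal I)}{20}+3W.$$

After the multiplications, the weight of $\mathcal I$ is therefore at most

$$\frac{a(\mathcal I)}2+\frac72\Big(\frac{a(\mathcal I)}{20}+3W\Big)\le a(\mathcal I)+10.5\,W.$$

Consider the weight of $\mathcal I$ plus the number of its retired examples. This quantity starts at most 1, and retirement does not increase it. So at most $1+10.5\,WT\le11WT$ examples of $\mathcal I$ are ever retired.

If $\hat y_i\ne y_i$, then at least $M+1$ stages misclassify example $i$, and at most $M$ classify it correctly. Without retirement its final weight would be at least $2^{-M}\cdot4^{M+1}\cdot2^{-M}=4$. So every mistake occurs on a retired example. Since $T\le3\log(2m)$, the mistake bound of Theorem 1 holds with

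$$Q=33W=2^{O(\log^2d\,\log\ell)}.$$

### 2.5 Parallel Running Time

Within a stage, the blocks are found by prefix sums, and each block passes through $R$ trimming steps and $RL$ layers. Inside a layer, the only recurrence other than a prefix sum is (2), which is linear. Appendix B shows that a layer or a trimming step can be carried out exactly, without writing down any vector of dimension $D$, in time $O(\log^2(mnb\ell))$ on $\mathrm{poly}(m,n,b,\ell)$ processors.

Since $RL=8k^3\ell^2$, the total time is $O(Tk^3\ell^2\log^2(mnb\ell))$. This completes the proof of Theorem 1. ■

The computation in Appendix B uses only the inner products $x_i\cdot x_j$. Theorem 1 therefore also holds, with $d=2^\ell$, for points in the unit ball of any Hilbert space that are presented by a rational Gram matrix.

## 3. Consequences

### 3.1 Mislabeled Examples and Changing Targets

**Corollary 9** *Let $w_1,\dots,w_m\in\mathbf B_n$. Suppose that $w_i\ne w_{i+1}$ for at most $N_1$ indices $i$, and that $y_i(w_i\cdot x_i)<\gamma$ for at most $N_2$ indices $i$. Then $A_{\rm online}$, which is not told $N_1$ or $N_2$, makes at most*

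$$N_2+(N_1+N_2+1)\,Q\log(2m)$$

*mistakes.*

**Proof:** Cut the sequence at each change of target and at each example that violates the margin. Apart from the violating examples, this leaves at most $N_1+N_2+1$ intervals, each of them $\gamma$-separable. Apply Theorem 1 to each. ■

### 3.2 Application to PAC Learning

**Corollary 10** *Let $Q$ be as in Theorem 1 for margin $\gamma/2$. Under any distribution on $\mathbf B_n$ for which the target halfspace has margin $\gamma$, the target can be learned to error $\varepsilon$, with probability $1-\delta$, using $\mathrm{poly}(n,Q,1/\varepsilon,1/\delta)$ examples and processors and time $\mathrm{polylog}(n/(\gamma\varepsilon\delta))$. The hypothesis can be evaluated within the same bounds.*

*Moreover, $Q=\mathrm{poly}(n,1/\gamma)$ whenever $\log n\le\sqrt{\ell/\log\ell}$ or $\ell\le\sqrt{\log n/\log\log n}$.*

**Proof:** Truncate all coordinates toward zero to $O(\log(n/\gamma))$ bits. The points stay in $\mathbf B_n$ and keep margin $\gamma/2$.

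We use the standard conversion from online to batch learning (see Helmbold and Warmuth, 1995). Choose a power of two $m=\mathrm{poly}(Q/(\varepsilon\delta))$ with $Q\log(2m)/m\le\varepsilon\delta$. Draw $m$ examples and output $H_i$ for a uniformly random $i$. Since $H_i$ is independent of example $i$, its expected error equals the probability of a mistake on example $i$. The expected error of the output is thus at most $\varepsilon\delta$, and Markov's inequality applies.

To evaluate $H_i(x)$, run $A_{\rm online}$ on the first $i-1$ examples, followed by $(x,1)$ and arbitrary padding to length $m$. By causality the $i$th prediction is $H_i(x)$. The time bound holds because $\log Q=\mathrm{poly}(\ell)$.

In the first of the two ranges, $\log^2d\log\ell=O(\ell+\log^3\ell)=O(\ell)$. In the second, $\log^2d\log\ell=O(\ell^2\log\ell)=O(\log n)$. ■

## 4. Conclusion

A worst-case mistake bound for large-margin halfspaces can be attained deterministically, in polylogarithmic parallel time and with polynomially many processors. The price is that the perceptron's $1/\gamma^2$ becomes a quasi-polynomial, multiplied by $\log m$. We have not tried to optimize the constants, and the algorithm as stated is not practical.

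The main open problem is whether $Q$ can be made polynomial when $n$ and $1/\gamma$ are polynomially related. By the argument of Corollary 10, this would fully answer the question of Long and Servedio. The superpolynomial factor enters our proof only through the degree $k$. Lemma 8 needs a run of nearly equal moment ratios, and when the margins are spread over many scales we can guarantee such a run only by examining at least logarithmically many moments.

A second problem is to obtain a similar result for margins measured in the $\ell_1$ norm, with a mistake bound that depends only polylogarithmically on the number of features.

## Appendix A. Verification of (1)

Write $c=256=2^8$. Since $\ell\le d\le2^\ell$, we have $J,h\le c\ell$. It follows that

$$k\le2c^2\ell^2,\qquad L\le4c^2\ell^3,\qquad R\le16c^4\ell^5,\qquad\Lambda\le51200\,c^6\ell^8.$$

Using $d\ge\ell\ge2$ and $(5/4)^2\ge\sqrt2$, we obtain

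$$102K\le2^{19}c^4d^7=2^{51}d^7\le d^{512}\le4^J$$

and

$$56L\Lambda\le2^{24}c^8\ell^{11}=2^{88}\ell^{11}\le\ell^{128}\le2^{h/2}\le(5/4)^{2h}.$$

## Appendix B. Exact Parallel Implementation

We use the following known fact. Products, determinants and inverses of rational matrices of total bit length $N$ can be computed exactly in time $O(\log^2N)$ with $\mathrm{poly}(N)$ processors (Borodin et al., 1983). Fractions need not be reduced. Below, "polynomial" means polynomial in $m$, $n$, $b$ and $\ell$.

All of our parameters have $\mathrm{poly}(\ell)$ bits. Each weight is zero or a power of two whose exponent has absolute value $O(\log(2m))$.

Fix a block of $s$ examples. Let $\Phi$ be the $D\times2s$ matrix with columns $\phi(z_i)$ and $\phi(-z_i)$, and let $\Gamma=\Phi^T\Phi$. Since $\phi(x)\cdot\phi(x')=\sum_{j=0}^k(x\cdot x')^j$, the matrix $\Gamma$ has polynomial bit length and can be computed from the inner products. We never form $\Phi$.

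**The filter.** Consider a layer with active set $S$. For $i\in S$, let $E_i$ be the $2s\times2s$ diagonal matrix with entries $a_i$ and $\Lambda a_i$ in the positions of $\phi(z_i)$ and $\phi(-z_i)$, and zeros elsewhere. Let $V_i$ be the $2s\times s$ matrix with $a_i$ in the row of $\phi(z_i)$ and column $i$, and zeros elsewhere. For $i\notin S$ let $E_i=0$ and $V_i=0$. Put

$$F_i=\lambda I+\beta(E_1+\dots+E_{i-1})\Gamma.$$

Then $U_iU_i^T=\Phi E_i\Phi^T$, and so

$$A_{i-1}\Phi=\Phi F_i,\qquad(A_{i-1}+U_iU_i^T)\Phi=\Phi(F_i+E_i\Gamma).$$

A product of two positive semidefinite matrices has nonnegative real eigenvalues. Hence $F_i$ and $F_i+E_i\Gamma$ are invertible. In particular $\tau_i=\mathrm{tr}(F_i^{-1}E_i\Gamma)$, so all novel steps can be identified in parallel.

Define $2s\times s$ matrices $C_0=0,C_1,\dots,C_s$ by

$$(F_i+E_i\Gamma)C_i=F_iC_{i-1}+V_i\qquad(i=1,\dots,s).$$

Together these equations form one block triangular linear system with invertible diagonal blocks and polynomial bit length. One inversion and one multiplication give all of the $C_i$.

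Let $\xi\in\mathbf R^s$ have entries $\xi_j=u\cdot g_j$ for $j\in S$, and zeros elsewhere. Then $U_ic_i(u)=\Phi V_i\xi$. Comparison with (2) shows by induction that $\theta_i(u)=\Phi C_i\xi$. Therefore

$$G_i(x)=\sum_{j\in S}\big(\phi(x)^T\Phi C_{i-1}\big)_j\,g_j.\tag{8}$$

The algorithm needs $G_i(x)$ only for $x=\pm z_i$. For these points $\phi(x)^T\Phi$ is a row of $\Gamma$.

**The codes.** We store each code as a coefficient vector $\eta_j$ with $g_j=\Phi\eta_j$, so that $\|g_j\|^2=\eta_j^T\Gamma\eta_j$. By (8), one matrix multiplication gives the coefficient vectors of all the $G_i(\pm z_i)$, including those of inactive examples. Every firing test is then a comparison of rationals.

The coefficients in (8) depend only on $\Gamma$, the weights and the set $S$. Their bit length thus has one polynomial bound that is valid in every layer. The codes are reset at the start of each sieve, so the matrix of the $\eta_j$ is always a product of at most $L+1$ matrices of this bit length. If each factor is written over a common denominator, the product also has polynomial bit length.

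**Trimming.** Let $Z$ have columns $z_1,\dots,z_s$. Let $\Delta_i$ be the diagonal matrix with entry $a_j$ for each $j\in S$ with $j\le i$, and zeros elsewhere. Then $B_iZ=Z(\gamma^2WI+\Delta_iZ^TZ)$. Hence $z_i^TB_i^{-1}z_i$ is the $i$th diagonal entry of $Z^TZ(\gamma^2WI+\Delta_iZ^TZ)^{-1}$, and these entries can be computed for all $i$ in parallel.

Each layer and each trimming step therefore takes a constant number of rounds of matrix operations on inputs of polynomial bit length, as claimed in Section 2.5.
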